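# Asymptotically Optimal Joint Mechanisms for Polar and Multidimensional Bounded Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor record often has several bounded coordinates, some linear and some cyclic. Zheng, Mishra and Hu collect such records under local differential privacy (LDP) by dividing the privacy parameter $\varepsilon$ among the coordinates and applying a piecewise mechanism to each. This paper determines how far that design can be improved. We measure the worst-case expected error of a report, summed over coordinates, and allow all pure LDP mechanisms, including biased ones.

For one polar reading, we find the optimal error with its leading constant as $\varepsilon\to\infty$. It has order $e^{-\varepsilon/3}$ for absolute error and $e^{-\varepsilon/2}$ for square error, whereas the existing design has order $e^{-\varepsilon/4}$ for both.

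For $n$ readings from a fixed product of intervals and circles, with a fixed absolute error $D$ per reading, we find the least possible $\varepsilon$ up to an additive $o(1)$ as $n\to\infty$. On $[0,1]^n$ with $0<D<1/2$, it is
$$n(2D-1-\ln 2D)+\tfrac32\ln n+c(D)+o(1),$$
with $c(D)$ in closed form. An explicit mechanism comes within an additive constant that depends on $D$. Every coordinate-wise protocol, even an interactive one, needs at least twice the leading term.

**Keywords:** local differential privacy, bounded domain, polar coordinates, lower bounds

## 1 Introduction

Bounded numerical data are rarely collected one number at a time. A relative location has a radius in an interval (a *classical* coordinate) and an angle on a circle (a *circular* coordinate). A trajectory or a sensor log contains many such readings. LDP protects the whole record by requiring that any two records produce similar reports.

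For one coordinate, Zheng, Mishra and Hu [1] optimize over mechanisms with piecewise constant densities and obtain a closed form called OGPM. They extend it to polar coordinates by adding the two errors and choosing the best division $\varepsilon=\varepsilon_1+\varepsilon_2$. The trajectory mechanisms of [2] follow the same pattern. This optimization covers only mechanisms that randomize each coordinate separately, and it leaves a question open: *how much is lost by dividing the privacy parameter, and what is the optimum without that restriction?*

Classical coordinates make the question difficult. On a product of circles, symmetry makes all inputs equivalent. An interval has endpoints, so the error varies with the input, and the best mechanism and the hardest inputs must be found together.

Our contributions are as follows.

- *(One polar reading)* For absolute and square error, we determine the minimax error up to a factor $1+o(1)$ as $\varepsilon\to\infty$ (Theorem 4.1). It improves on OGPM by factors of order $e^{\varepsilon/12}$ and $e^{\varepsilon/4}$, respectively.
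- *(Many readings)* For a fixed type of reading and a fixed absolute error per reading, we determine the optimal $\varepsilon$ up to $o(1)$ as the number of readings grows (Theorem 5.1). This is our main result.
- *(Finite bounds)* For absolute error on any product of intervals and circles, we give an explicit mechanism and a lower bound. A stronger lower bound holds for all coordinate-wise protocols (Section 3).

For example, consider $[0,1]^{100}$ with absolute error $0.1$ per coordinate. OGPM needs $\varepsilon\approx439.4$, and every coordinate-wise protocol needs $\varepsilon\ge161.8$. Our explicit mechanism needs at most $91.0$, and no mechanism can go below $87.0$.

**Structure.** Section 2 sets up the problem. Section 3 gives bounds for every product domain. Sections 4 and 5 give the asymptotically exact results, and Section 6 compares the bounds numerically. Appendix A contains the longer proofs.

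## 2 Preliminaries

This section defines the problem and the class of mechanisms that contains the existing design.

### 2.1 Problem Formulation

A *coordinate of diameter* $a>0$ is either the interval $[0,a]$ or the circle $\mathbb R/2a\mathbb Z$ with arc distance. The domain $\mathcal D$ is a product of $d$ coordinates with diameters $a_1,\dots,a_d$. Except in Section 4, the loss is the absolute error
$$L(x,y)=\sum_{i=1}^d \operatorname{dist}(x_i,y_i).$$

A mechanism maps $x\in\mathcal D$ to a report with law $Q_x$ on $\mathcal D$. Its *worst-case error* is $\sup_x\int L(x,y)\,Q_x(dy)$. A uniformly random report has worst-case error $\tau_0=\frac12\sum_i a_i$, so we consider targets $0<\tau<\tau_0$. We write $\varepsilon^*(\mathcal D,\tau)$ for the infimum of the $\varepsilon$ for which some $\varepsilon$-LDP mechanism has worst-case error at most $\tau$.

**Conditions for optimality.** The parameter $\varepsilon$ protects the whole record, and reports need not be unbiased. Our lower bounds also cover post-processing and enlarged output intervals, because post-processing preserves LDP and clipping does not increase the error.

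### 2.2 Local Differential Privacy

**Definition 2.1.** A mechanism is $\varepsilon$-LDP if $Q_x\le e^{\varepsilon}Q_{x'}$ as measures, for all $x,x'\in\mathcal D$.

We write $|\mu|$ for the total mass of a measure and $s_+=\max(s,0)$. The next two lemmas hold for any bounded measurable loss. They are convenient forms of the known description of LDP by a common base measure [3, 4].

**Lemma 2.2 (Mixture).** *Let $\mu$ be a finite measure, let $S_x\le\mu$ be a probability kernel, and let $0<M<1$. Then $Q_x=(1-M)S_x+M\mu/|\mu|$ is $\varepsilon$-LDP with $e^\varepsilon=1+|\mu|(1-M)/M$.*

*Proof.* With $\eta=M\mu/|\mu|$, we have $\eta\le Q_x\le e^\varepsilon\eta$ for all $x$. ∎

**Lemma 2.3 (Certificate).** *Let $\Pi$ be a probability measure and $r$ a bounded measurable function on $\mathcal D$. Suppose that for every $y$,*
$$\int\big(L(x,y)-r(x)\big)\,\Pi(dx)>(e^\varepsilon-1)\int\big(r(x)-L(x,y)\big)_+\,\Pi(dx).$$
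*Then every $\varepsilon$-LDP mechanism has worst-case error greater than $\int r\,d\Pi$.*

*Proof.* Let $\eta$ be the greatest measure that lies below every $Q_x$. Each $e^{-\varepsilon}Q_x$ is a common lower bound, so $\eta\le Q_x\le e^\varepsilon\eta$ and $\eta\neq0$. Hence
$$\int (L-r(x))\,dQ_x\ge\int\big[L-r(x)-(e^\varepsilon-1)(r(x)-L)_+\big]\,d\eta .$$
Integrate over $\Pi$. By Fubini's theorem and the hypothesis, the right side becomes positive. ∎

### 2.3 Coordinate-wise Mechanisms

**Definition 2.4.** A mechanism is *coordinate-wise $\varepsilon$-LDP* if its report is a function of a transcript $\omega$ with two properties. First, given $x$, the transcript has density $\prod_i f_i(x_i,\omega)$ with respect to a fixed measure. Second, $\prod_i f_i(x_i,\omega)\le e^\varepsilon\prod_i f_i(x_i',\omega)$ for all $x,x',\omega$.

The factorization holds whenever each message depends on one coordinate, on earlier messages and on public randomness. The class therefore contains fixed divisions of $\varepsilon$, public sampling of coordinates, and adaptive protocols that revisit coordinates.

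**Instantiation.** On a coordinate of diameter $a_i$, OGPM with parameter $\varepsilon_i$ has density $e^{\varepsilon_i/2}$ times the uniform density near the input, and $e^{-\varepsilon_i/2}$ times the uniform density elsewhere [1]. Its worst-case absolute error is $a_i/(1+e^{\varepsilon_i/2})$ for both types of coordinate. This has two consequences.

- On one polar reading, the best division has absolute error $\Theta(e^{-\varepsilon/4})$. Its square error has the same order, because coordinate $i$ is uniformly random with probability $e^{-\varepsilon_i/2}$.
- On $[0,1]^d$, equal division is best by convexity. Total error $dD$ then requires $\varepsilon=2d\ln(1/D-1)$.

## 3 Bounds for General Product Domains

This section derives two lower bounds and a mechanism from one family of measures.

### 3.1 Weight Measures

For $\lambda>0$, give a coordinate of diameter $a$ the following measure.

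| Coordinate | Measure | Total mass |
|---|---|---|
| Classical | $\frac12(\delta_0+\delta_a+\lambda\,dy)$ | $1+\lambda a/2$ |
| Circular | $\lambda\,dy/(2-2e^{-\lambda a})$ | $\lambda a/(1-e^{-\lambda a})$ |

These are the weight measures from the theory of magnitude of metric spaces [5, 6]. Let $\nu_\lambda$ be their product on $\mathcal D$, and let $P_\lambda=\nu_\lambda/|\nu_\lambda|$. Direct integration shows that
$$T_\lambda(x,dy):=e^{-\lambda L(x,y)}\nu_\lambda(dy)\quad\text{is a probability measure for every }x.\tag{1}$$
On a classical coordinate, $T_\lambda$ adds Laplace noise and clips the result.

Let $z_i(\lambda)$ be the logarithm of the mass of coordinate $i$, and let $z=\sum_i z_i$. Each $z_i$ satisfies
$$z_i(0+)=0,\qquad z_i'(0+)=a_i/2,\qquad z_i'(\infty)=0,\qquad z_i''<0.$$
For a circle, this follows from $z_i=-\ln\mathbb E e^{-\lambda U}$ with $U$ uniform on $[0,a_i]$. Define
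$$R(\tau)=\max_{\lambda>0}\,\big(z(\lambda)-\lambda\tau\big).$$
The maximum is positive and is attained at the unique solution of $z'(\lambda)=\tau$. On $[0,1]^d$ with $\tau=dD$,
$$\lambda=1/D-2,\qquad R(\tau)=d(2D-1-\ln 2D).\tag{2}$$

**Lemma 3.1.** *For every $y\in\mathcal D$, coordinate $i$ and real $s$,*
$$\frac{\sinh z_i(\lambda)}{\lambda}\le\int\operatorname{dist}(x_i,y_i)\,P_\lambda(dx)\le\frac{a_i}2,
\qquad\int\big(s-\lambda L(x,y)\big)_+P_\lambda(dx)\le e^{s-1-z(\lambda)}.$$

*Proof.* Put $Z=e^{z_i}$ and $h=\lambda a_i$. On an interval, the first integral is convex and symmetric in $y_i$. It equals $a_i/2$ at the endpoints and $(Z^2-1)/(2Z\lambda)$ at the midpoint.

On a circle, it equals $a_i/2$. Also $Z(Z-h)=h^2/(4\sinh^2(h/2))\le1$, which gives $Z-1/Z\le h$.

The last inequality follows from $t_+\le e^{t-1}$ and (1). ∎

### 3.2 Lower Bounds

**Theorem 3.2.** *Let $0<\tau<\tau_0$, and let $\lambda$ attain $R=R(\tau)$. Consider a mechanism with worst-case absolute error at most $\tau$.*

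1. *If it is $\varepsilon$-LDP, then $e^\varepsilon\ge1+e^{R+1}\big(\sum_i\sinh z_i(\lambda)-\lambda\tau\big)\ge e^R$.*
2. *If it is coordinate-wise $\varepsilon$-LDP, then $\varepsilon\ge2R$.*

*Proof.* (1) The hypothesis of Lemma 2.3 must fail for $\Pi=P_\lambda$ and $r\equiv\tau$. By Lemma 3.1, this gives
$$\sum_i\sinh z_i-\lambda\tau\le(e^\varepsilon-1)e^{-R-1}.$$
The left side is at least $R$, and $1+Re^{R+1}\ge e^R$.

(2) Draw $X\sim P_\lambda$ and condition on the transcript $\omega$. Put $\varepsilon_i=\ln(\sup f_i/\inf f_i)$, where the extrema are over $x_i$. The coordinates vary independently, so $\sum_i\varepsilon_i\le\varepsilon$.

The posterior of $X_i$ is its prior reweighted by $f_i$, which we rescale to lie in $[1,e^{\varepsilon_i}]$. Let $s_i=\lambda\,\mathbb E[\operatorname{dist}(X_i,y_i)\mid\omega]$. Applying Lemma 3.1 to this one coordinate gives
$$0=\int\big(\lambda\operatorname{dist}(x_i,y_i)-s_i\big)f_i\,dP_\lambda\ge\sinh z_i-s_i-(e^{\varepsilon_i}-1)e^{s_i-1-z_i}.$$

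Suppose $\delta=z_i-s_i$ is positive. Since $\delta\le z_i$ and $\sinh t-t$ is increasing, we have $\sinh z_i-s_i\ge\sinh\delta$. Hence
$$e^{\varepsilon_i}-1\ge e^{1+\delta}\sinh\delta\ge e^{2\delta}-1.$$
Thus $\varepsilon_i\ge2(z_i-s_i)$, and this also holds when $\delta\le0$. Summing over $i$ and averaging over $\omega$ gives $\varepsilon\ge2(z-\lambda\tau)$. ∎

The constant $2$ cannot be increased. On a fixed domain with $\tau\to0$, we have $R(\tau)\sim d\ln(1/\tau)$, and OGPM with equal division uses $\varepsilon\sim2d\ln(1/\tau)$.

### 3.3 An Explicit Joint Mechanism

**The noise path.** Fix the input $x$. For each coordinate, independently draw a uniform sign $\sigma_i$ and a uniform $V_i\in(0,1)$. For a classical coordinate, let $b_i$ be the distance from $x_i$ to the endpoint in direction $\sigma_i$. Define
$$\ell_i(\lambda)=\begin{cases}\min\{-\lambda^{-1}\ln V_i,\ b_i\}&\text{(classical)},\\ -\lambda^{-1}\ln(1-V_i+V_ie^{-\lambda a_i})&\text{(circular)},\end{cases}
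\qquad Y_i(\lambda)=x_i+\sigma_i\ell_i(\lambda).$$
By inversion of distribution functions, $Y(\lambda)$ has law $T_\lambda(x,\cdot)$ for each $\lambda$. Its error is $\ell(\lambda)=\sum_i\ell_i(\lambda)$, which tends to $0$ as $\lambda\to\infty$.

Each function $\lambda\ell_i(\lambda)$ is concave, nondecreasing and zero at $0$. Hence $\ell_i$ is locally Lipschitz, and
$$0\le-\ell_i'(\lambda)\le a_i/\lambda\quad\text{almost everywhere}.\tag{3}$$

For $t>0$, put
$$\Lambda_t=\inf\{\lambda>0:\ell(\lambda)\le t\},\qquad\Gamma_t(d\lambda,dy)=e^{-\lambda t}\nu_\lambda(dy)\,d\lambda,\qquad N(t)=t|\Gamma_t|.$$
The measure $\Gamma_t$ is finite and does not depend on $x$. The next lemma allows the noise level to be chosen after seeing the noise.

**Lemma 3.3.** *Suppose that, given the path, $\tilde\lambda$ is drawn from a density of mass at most one that is bounded by $\beta e^{-\lambda(t-\ell(\lambda))}$, where $\beta$ is a constant. Then the law of $(\tilde\lambda,Y(\tilde\lambda))$ is at most $\beta\Gamma_t$.*

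*Proof.* For $g\ge0$, the integral of $g$ under this law is at most
$$\beta\int e^{-\lambda t}\,\mathbb E\big[g(\lambda,Y(\lambda))e^{\lambda\ell(\lambda)}\big]\,d\lambda.$$
By (1), this equals $\beta\int g\,d\Gamma_t$. ∎

**Definition 3.4 (Path mechanism).** Given $0<t<\tau_0$ and $\varepsilon>0$, let $M=N(t)/(N(t)+e^\varepsilon-1)$.

- With probability $M$, draw $(\lambda,y)\sim\Gamma_t/|\Gamma_t|$ and report $y$.
- Otherwise, draw the path and an independent standard exponential variable $E$. Set $\tilde\lambda=\Lambda_t+E/t$ and report $Y(\tilde\lambda)$.

**Theorem 3.5.** *The path mechanism is $\varepsilon$-LDP, and its worst-case absolute error is at most $t+M(\tau_0-t)$.*

*Proof.* For $\lambda>\Lambda_t$, we have $\lambda\ell(\lambda)\ge\Lambda_tt$. This is trivial if $\Lambda_t=0$. Otherwise it holds because $\ell(\Lambda_t)=t$ and $\lambda\ell(\lambda)$ is nondecreasing.

Thus the density $te^{-t(\lambda-\Lambda_t)}$ of $\tilde\lambda$ satisfies Lemma 3.3 with $\beta=t$. Lemma 2.2, applied to the $y$-marginal of $t\Gamma_t$, gives privacy. The first branch has expected error at most $\tau_0$ by Lemma 3.1, and the second branch always has error at most $t$. ∎

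**Closed form for the cube.** On $[0,1]^d$, expanding $(1+\lambda/2)^d$ gives
$$N(t)=\sum_{j=0}^d\frac{d!}{(d-j)!\,(2t)^j}\le\frac{d!\,e^{2t}}{(2t)^d}.\tag{4}$$
The first branch picks $j$ with probability proportional to the $j$-th term. It makes $j$ random coordinates uniform on $[0,1]$ and the others uniform on $\{0,1\}$. In the second branch, $\ell$ is piecewise linear in $1/\lambda$, so sorting finds $\Lambda_t$. A report takes $O(d\log d)$ real operations.

**Corollary 3.6.** *For all $d\ge1$ and $0<D<1/2$,*
$$-\ln3\le\varepsilon^*([0,1]^d,dD)-d(2D-1-\ln2D)-\ln\frac1{2D}\le2+\frac32\ln(d+1).$$

*Proof.* Put $\tau=dD$, $Z=1/(2D)$ and $R=R(\tau)$.

For the upper bound, take $t=\tau d/(d+1)$ and $M=(\tau-t)/(\tau_0-t)$. By (4) and $d!\le e\sqrt d\,(d/e)^d$, we have $N(t)\le eN(\tau)\le e^2\sqrt d\,e^R$. Hence
$$e^\varepsilon=1+N(t)(d+1)(Z-1)\le e^2(d+1)^{3/2}Ze^R.$$

For the lower bound, (2) gives $\sinh z_i-\lambda D=(Z-1)^2/(2Z)$. If $Z\ge2$, this is at least $Z/8$, and Theorem 3.2 gives $e^\varepsilon\ge Ze^R/3$. If $Z<2$, use $e^\varepsilon\ge e^R$. ∎

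## 4 Optimal Error for One Polar Reading

This section treats the polar domain of [1], with radius in $[0,a]$ and angle in $\mathbb R/2\pi\mathbb Z$. For $p\in\{1,2\}$, the loss is
$$L_p(x,y)=|x_1-y_1|^p+\operatorname{dist}(x_2,y_2)^p.$$
Let $\mathrm{Err}_p^*(\varepsilon)$ be the infimum of the worst-case error over all $\varepsilon$-LDP mechanisms.

**Theorem 4.1.** *Fix $a>0$. As $\varepsilon\to\infty$,*
$$\mathrm{Err}_1^*(\varepsilon)\sim\kappa_1e^{-\varepsilon/3},\qquad \mathrm{Err}_2^*(\varepsilon)\sim\kappa_2e^{-\varepsilon/2}.$$
*With $g(\alpha)=\alpha+\sin\alpha\cos\alpha$ and $H(w)=\frac1w\ln\frac{2w+a}{2w-a}$, the constants are*
$$\kappa_1=\min_{0<\alpha<\pi/2}\Big(\frac{4\pi a^2}{9g(\alpha)^2}\Big)^{1/3}\Big(\cos^2\alpha+\Big(1+\frac\pi a\Big)g(\alpha)\tan\alpha\Big),$$
$$\kappa_2=\min_{w>a/2}\sqrt{H(w)}\Big(2w^2+\frac{\pi^2}3-\frac a{H(w)}\Big).$$

*Proof.* (Sketch) The mechanism usually reports a uniform point of a small loss ball around $x$. The loss threshold defining the ball depends on $x_1$ and equalizes the leading error bound across inputs. Its graph is a stretched cycloid for $p=1$ and a parabola for $p=2$. Each case has a one-parameter family of such thresholds, and differentiating at the best parameter gives a prior for Lemma 2.3. Appendix A.1 gives the full proof. ∎

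**Example 4.2.** For $a=1$, we have $\kappa_1\approx2.62$ and $\kappa_2\approx3.72$.

For absolute error, better one-dimensional mechanisms cannot close this gap. Taking $\lambda=1/\tau$ shows that $R(\tau)\ge2\ln(1/\tau)-O(1)$. By Theorem 3.2, every coordinate-wise mechanism therefore has error $\Omega(e^{-\varepsilon/4})$.

## 5 Optimal Privacy Parameter for Many Readings

This section treats $\mathcal D=\mathcal B^n$ under absolute error. Here $\mathcal B$ is a fixed product of classical and circular coordinates, such as one polar reading. The symbols $z$, $R$, $P_\lambda$ and $\tau_0$ now refer to $\mathcal B$.

Fix $0<D<\tau_0$, and let $\xi$ solve $z'(\xi)=D$. Let $\bar u$ and $\bar v$ be the sums of the following entries over the coordinates of $\mathcal B$.

| Coordinate of diameter $a$ | Term of $\bar u$ | Term of $\bar v$ |
|---|---|---|
| Classical | $\dfrac{2a+2\xi a^2+\xi^2a^3/3}{(2+\xi a)^2}$ | $\dfrac{\xi a-1+e^{-\xi a}}{\xi^2(2+\xi a)}$ |
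| Circular | $\dfrac a2$ | $\dfrac1{\xi^2}-\dfrac{a^2}{4\sinh^2(\xi a/2)}$ |

**Theorem 5.1.** *For fixed $\mathcal B$ and $D$, as $n\to\infty$,*
$$\varepsilon^*(\mathcal B^n,nD)=nR(D)+\frac32\ln n+\ln\frac{\sqrt{2\pi}\,\xi^2\,\bar v\,(\bar u-D)}{\sqrt{-z''(\xi)}}+o(1).$$

*Proof.* (Sketch) The $y$-marginal of $\Gamma_{nD}$ serves both as the measure in Lemma 2.2 and as the prior in Lemma 2.3. Consider inputs whose empirical distribution is close to $P_\xi$. Their noise paths cross the level $nD$ with slope about $-n\bar v$, and this slope determines the same constant in both bounds.

The paths of all other inputs usually avoid a set that carries almost all of $\Gamma_{nD}$. For the lower bound, we restrict the prior to that set. For the upper bound, we add a negligible amount of mass outside it. Appendix A.2 gives the full proof. ∎

**Example 5.2.** For $\mathcal B=[0,1]$, we have $\xi=1/D-2$, and the constant term is
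$$c(D)=\ln\frac{\sqrt{2\pi}\,\xi(3+\xi)(\xi-1+e^{-\xi})}{3(2+\xi)^2}.$$

The mechanism that attains the constant term uses slowly vanishing sequences that we do not make explicit. The path mechanism loses only an additive constant, which depends on $\mathcal B$ and $D$. Indeed, with $t=nD-1/\xi$, Laplace's method gives $N(t)=O(\sqrt n\,e^{nR(D)})$. Taking $M=(nD-t)/(n\tau_0-t)$ then gives $e^\varepsilon=O(n^{3/2}e^{nR(D)})$.

In contrast, Theorem 3.2 shows that coordinate-wise mechanisms need $\varepsilon\ge2nR(D)$.

## 6 Evaluations

Table 1 evaluates the formulas above on $[0,1]^{100}$. The path mechanism uses (4) with $t=24.5$, $9.875$ and $0.99$ in the three rows. The last column omits the $o(1)$ term of Theorem 5.1, so it is only an approximation.

**Table 1.** Privacy parameter needed for worst-case absolute error $100D$.

| $D$ | OGPM, best division | Any coordinate-wise mechanism | Path mechanism | Any mechanism | Theorem 5.1 |
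|---|---|---|---|---|---|
| 0.25 | 219.7 | ≥ 38.6 | ≤ 27.5 | ≥ 23.5 | 25.7 |
| 0.10 | 439.4 | ≥ 161.8 | ≤ 91.0 | ≥ 87.0 | 89.5 |
| 0.01 | 919.0 | ≥ 586.4 | ≤ 306.0 | ≥ 301.9 | 304.5 |

As the dimension grows, the ratio of OGPM's parameter to the optimum tends to $2\ln(1/D-1)/(2D-1-\ln2D)$. This limit is at least $2$, and it diverges as $D\to1/2$.

## 7 Related Work

**Numerical data collection under LDP.** The closest work is [1], whose domains and error metric we use. Its results concern piecewise mechanisms applied to each coordinate, and ours measure the cost of staying in that class. Wang et al. [7] combine a piecewise mechanism with coordinate sampling for unbiased mean estimation. PrivUnit randomizes a vector jointly and is optimal for unbiased mean estimation on the sphere [8]. Amorino and Gloter [9] study estimation rates when components are privatized separately. These three works use estimation objectives that differ from ours.

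**Optimality of LDP mechanisms.** Kairouz et al. [10] prove the optimality of two-level mechanisms for a broad class of objectives on finite domains. Takakura et al. [4] reduce the worst-case expected distance to a convex program over a base measure on finite domains, and they solve the sphere by symmetry. Lemma 2.3 is a weak-duality form of their threshold formula, and its common lower measure is the privacy blanket of [3]. Theorems 4.1 and 5.1 solve the corresponding continuous problem asymptotically on domains with endpoints. The factorization in Definition 2.4 is the rectangle property from communication complexity.

**Rate-distortion theory and magnitude.** The link between LDP and rate-distortion theory is known [11], and $R$ has the standard dual form of a rate-distortion function [12]. For products of circles alone, Theorem 5.1 can also be derived from symmetry and the estimates of Bahadur and Rao [13]. Its main content is the case with classical coordinates, where the constant must be optimized against all inputs.

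Mixtures of reproduction distributions and logarithmic corrections are familiar in universal lossy coding; see [14] and its references. Position-dependent cell sizes, as in Section 4, come from high-resolution quantization [15]. The quantity $e^{z(\lambda)}$ is the magnitude function of the domain [5, 6]. Koufogiannis et al. [16] couple Laplace noise across scales for gradual release, using a different coupling from ours.

## 8 Conclusions

Dividing the privacy parameter among bounded coordinates loses a factor exponential in $\varepsilon$ in the error of one polar reading. For many readings under absolute error, it asymptotically at least doubles the required $\varepsilon$. In both limits, we determined the optimum over all pure LDP mechanisms, including its constant. We have not determined the exact optimum for a polar reading at finite $\varepsilon$, or the analogue of Theorem 5.1 for square error.

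## A Proofs

### A.1 Proof of Theorem 4.1

Shift the radial interval to $J=[-a/2,a/2]$. Put $q=2/p$ and $s=e^{-\varepsilon/(1+q)}$.

In the plane, the ball $\{L_p\le r\}$ has area $c_pr^q$, where $c_1=2$ and $c_2=\pi$. The mean of $L_p$ over this ball is $qr/(1+q)$, and the integral of $(r-L_p)_+$ is $c_pr^{1+q}/(1+q)$.

For radii $x,y\in J$, let
$$k(x,y)=\frac{2\pi}{c_p}\Big(|x-y|^p+\frac{\pi^p}{p+1}\Big).$$
This is $1/c_p$ times the integral of $L_p$ over one of the two angles.

We will construct positive continuous functions $\rho,\varphi$ on $J$, with $\int\varphi=1$, such that
$$\frac{q\rho(x)}{1+q}+\int_Jk(x,y)\rho(y)^{-q}\,dy=\kappa_p\quad\text{for all }x\in J,\tag{5}$$
$$\int_Jk(x,y)\varphi(x)\,dx=\frac{\rho(y)^{1+q}\varphi(y)}{1+q}\quad\text{for all }y\in J.\tag{6}$$
Integrating (5) against $\varphi$ and using (6) gives $\int\rho\varphi=\kappa_p$. We first show that these identities imply the theorem. All $o(1)$ terms are uniform over the domain, because $\rho$ and $\varphi$ are uniformly continuous and bounded away from zero.

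**Upper bound.** Given $x$, draw a uniform point from $\{y:L_p(x,y)\le s\rho(x_1)\}$ in the infinite cylinder. If its radius leaves $J$, reflect it at the endpoint. For small $s$, this gives a law $S_x$ on the domain. Reflection does not increase the loss, so $S_x$ has error at most $sq\rho(x_1)/(1+q)$.

All the $S_x$ are dominated by one measure $\mu$. Its density is $(1+o(1))/\big(c_p(s\rho(y_1))^q\big)$, doubled within distance $O(s^{1/p})$ of the two boundary circles. These layers have vanishing width, so
$$\int L_p(x,y)\,\mu(dy)=s^{-q}\Big(\int_Jk(x_1,y_1)\rho(y_1)^{-q}\,dy_1+o(1)\Big).$$
Choose $M$ in Lemma 2.2 to give privacy parameter $\varepsilon$. Then $M/|\mu|\le1/(e^\varepsilon-1)\sim s^{1+q}$. By (5), the worst-case error is at most $(\kappa_p+o(1))s$.

**Lower bound.** Fix $0<\delta<1$. Apply Lemma 2.3 with prior density $\varphi(x_1)/(2\pi)$ and $r(x)=(1-\delta)s\rho(x_1)$. By (6), the left side of its hypothesis is $F(y_1)-O(s)$, where
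$$F=\frac{c_p\,\rho^{1+q}\varphi}{2\pi(1+q)}>0.$$
Only points at distance $O(s^{1/p})$ from $y$ contribute to the right side, and the boundary can only reduce it. It is therefore at most $(1+o(1))(1-\delta)^{1+q}F(y_1)$.

So the hypothesis holds for large $\varepsilon$, and the worst-case error exceeds $(1-\delta)s\int\rho\varphi=(1-\delta)s\kappa_p$.

**Construction of $\rho$ for $p=1$.** For $0<\alpha<\pi/2$, let $B=\big(3\pi a^2/(2g(\alpha)^2)\big)^{1/3}$. Define $\rho$ parametrically by
$$x=\frac{a\,g(\theta)}{2g(\alpha)},\qquad\rho=B\cos^2\theta,\qquad|\theta|\le\alpha.$$
Since $g'(\theta)=2\cos^2\theta$, differentiation in $x$ gives
$$\rho'=-\frac{2Bg(\alpha)}a\tan\theta,\qquad\rho''=-\frac{3\pi}{\rho^2}.$$
The left side of (5) is even and has second derivative $\frac23\rho''+2\pi\rho^{-2}=0$, so it is constant. We evaluate it at $x=a/2$, using $\int_J\rho^{-2}=2|\rho'(a/2)|/(3\pi)$. The result is
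$$\frac{2B}3\Big(\cos^2\alpha+\Big(1+\frac\pi a\Big)g(\alpha)\tan\alpha\Big),$$
which is the expression minimized in $\kappa_1$.

**Construction of $\rho$ for $p=2$.** For $w>a/2$, let $\rho(x)=2\sqrt{H(w)}\,(w^2-x^2)$. We have
$$\int_J\frac{dy}{w^2-y^2}=H(w),\qquad\int_J\frac{y^2\,dy}{w^2-y^2}=w^2H(w)-a.$$
Substitution shows that the left side of (5) is constant and equals the expression minimized in $\kappa_2$.

**Construction of $\varphi$.** In both cases, the expression tends to infinity at both ends of its parameter range. Choose an interior minimizer, so that (5) holds.

Let $\psi$ be the derivative of $\rho(x)$ with respect to the parameter at this minimizer, with $x$ fixed. The derivative of the constant value is zero there, so
$$\frac{\psi(x)}{1+q}=\int_Jk(x,y)\rho(y)^{-1-q}\psi(y)\,dy.\tag{7}$$
Thus $\varphi_0=\rho^{-1-q}\psi$ satisfies (6). It remains to show that the even function $\psi$ never vanishes, since we can then take $\varphi=\varphi_0/\int\varphi_0$.

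For $p=1$, we have $\psi(0)=dB/d\alpha<0$, $\psi'(0)=0$ and $\psi''=6\pi\rho^{-3}\psi$. The function is concave as long as it is negative, so it decreases away from $0$ and stays negative.

For $p=2$, we have $\psi(x)=\psi_0+\psi_2x^2$, and $\psi_2>0$ because $H'<0$. Comparing coefficients in (7) gives
$$\psi_2=4\int\varphi_0,\qquad\psi_0=4\int(y^2+\pi^2/3)\,\varphi_0(y)\,dy.$$
Suppose $\psi_0\le0$, and write $\psi(y)=\psi_2(y^2-y_0^2)$. Then $\int(y^2-y_0^2)\varphi_0>0$. Hence $\psi_0>(y_0^2+\pi^2/3)\psi_2>0$, a contradiction. So $\psi>0$ on $J$. ∎

### A.2 Proof of Theorem 5.1

**Notation.** Put $\tau=nD$. The path and the measures $\Gamma_t$ are those of $\mathcal B^n$. On $\mathcal B$, write $P=P_\xi$ and $T=T_\xi$.

For $x\in\mathcal B^n$, let $\hat x$ be the empirical distribution of its $n$ readings. Let $W$ be the Wasserstein-1 distance between probability measures on $(\mathcal B,L)$. All asymptotic estimates below are uniform over the stated sets of inputs.

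Under the normalization of $\Gamma_\tau$, the variable $\lambda$ has density proportional to $e^{n(z(\lambda)-\lambda D)}$. Given $\lambda$, the readings are independent with law $P_\lambda$. The exponent is strictly concave with maximum at $\xi$, so Laplace's method gives
$$G:=|\Gamma_\tau|\sim e^{nR(D)}\sqrt{\frac{2\pi}{-nz''(\xi)}},\qquad|\Gamma_{\tau-C}|=O(G)\ \text{ for fixed }C.\tag{8}$$
It also shows that $\lambda$ lies in $I=[\xi-n^{-1/4},\xi+n^{-1/4}]$ with probability $1-o(1)$. By (8), it suffices to prove
$$e^{\varepsilon^*}\sim K_n:=n^2\xi^2\bar v(\bar u-D)G.$$

**Step 1: Averages for one reading.** For a single reading $x\in\mathcal B$ and its noise path, define the continuous functions
$$m(x)=\mathbb E\,\ell(\xi),\qquad v(x)=-\mathbb E\,\ell'(\xi),\qquad u(x)=\int L(x,y)\,P(dy).$$
The path is almost surely differentiable at $\xi$, and (3) permits differentiation under the expectation. We claim that
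$$\int m\,dP=D,\quad\int v\,dP=\bar v,\quad\int u\,dP=\bar u,\quad\min v>0,\quad\min u>D.\tag{9}$$

All three functions are sums over coordinates. A circle contributes the constants $z_i'(\xi)$, $-z_i''(\xi)$ and $a/2$.

An interval contributes $\frac12\big(\int_0^xf+\int_0^{a-x}f\big)>0$ to $m$ and to $v$, with $f(s)=e^{-\xi s}$ and $f(s)=se^{-\xi s}$, respectively. The $P$-average of this expression is
$$\frac1{2+\xi a}\int_0^af(s)\big(1+\xi(a-s)\big)\,ds.$$
Now use $e^{-\xi s}(1+\xi(a-s))=-\frac d{ds}\big[(a-s)e^{-\xi s}\big]$. The two averages are $a/(2+\xi a)=z_i'(\xi)$ and the tabulated term of $\bar v$. The term of $\bar u$ follows by integrating $|x-y|$ against $(\delta_0+\delta_a+\xi\,dy)^{\otimes2}$ and normalizing.

Finally, Lemma 3.1 gives $\xi u(x)\ge z(\xi)>\xi D$. This proves (9).

**Step 2: Regular inputs.** The readings of $Y(\xi)$ are independent, and their average law is $\hat xT$. The 1-Lipschitz functions on $\mathcal B$ that vanish at a fixed point have finite uniform nets of every accuracy. Applying Chebyshev's inequality on these nets shows that $W(\widehat{Y(\xi)},\hat xT)\to0$ in probability.

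The same argument applies to independent readings from $P_\lambda$, and $P_\lambda\to P$ uniformly for $\lambda\in I$. Moreover, by (3), each reading of the path moves by $O(n^{-1/4})$ over $I$.

We can therefore choose $\gamma_n\to0$ so slowly that both of the following hold.

- For every input $x$, we have $\sup_{\lambda\in I}W(\widehat{Y(\lambda)},\hat xT)\le\gamma_n$ with probability $1-o(1)$.
- The set $A=\{(\lambda,y):\lambda\in I,\ W(\hat y,P)\le\gamma_n\}$ satisfies $\Gamma_\tau(A^c)=o(G)$.

Since $\Gamma_{\tau-C}=e^{C\lambda}\Gamma_\tau$, the Cauchy–Schwarz inequality and (8) give
$$\Gamma_{\tau-C}(A^c)\le\big(\Gamma_\tau(A^c)\,|\Gamma_{\tau-2C}|\big)^{1/2}=o(G)\quad\text{for fixed }C.\tag{10}$$

Call $x$ *regular* if $W(\hat xT,P)\le2\gamma_n$. By the triangle inequality,
$$\Pr\big[(\lambda,Y(\lambda))\in A\text{ for some }\lambda\big]=o(1)\quad\text{for irregular }x.\tag{11}$$

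We also have
$$W(\hat x,P)=o(1)\quad\text{for regular }x.\tag{12}$$
To prove this, note that $P'\mapsto P'T$ is weakly continuous on a compact space. It is therefore enough to show that $P'T=P$ forces $P'=P$.

The measure $P(dx)T(x,dy)$ is symmetric, so $PT=P$. Put $\zeta=P'-P$. Since $\nu_\xi$ has full support, $\zeta T=0$ implies $\int e^{-\xi L(x,y)}\zeta(dx)=0$ for every $y\in\mathcal B$. Hence $\iint e^{-\xi L}\,d\zeta\,d\zeta=0$.

Embed each interval in $\mathbb R$. The function $e^{-\xi|s|}$ has the following Fourier transforms on $\mathbb R$ and on $\mathbb R/2a\mathbb Z$:
$$\frac{2\xi}{\xi^2+\omega^2},\qquad\frac{2\xi\,(1-(-1)^je^{-\xi a})}{\xi^2+(\pi j/a)^2}.$$
Both are strictly positive and integrable. By Fourier inversion, the double integral is the integral of the squared modulus of the Fourier transform of $\zeta$ against a strictly positive weight. So $\zeta=0$, which proves (12).

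**Step 3: The slope of the path.** Let $h_n\to0$ with $h_n\ge n^{-1/4}$. We claim that for every $x$, with probability $1-o(1/n)$,
$$-\ell'(\lambda)=n\Big(\int v\,d\hat x+O(h_n)\Big)\quad\text{for almost all }|\lambda-\xi|\le h_n.\tag{13}$$

On this window, each $-\ell_i'$ is bounded by (3). Its oscillation has expectation $O(h_n)$, for the following reasons.

- For a circle, $\ell_i$ is smooth in $(V_i,\lambda)\in[0,1]\times[\xi/2,2\xi]$.
- For an interval, $-\ell_i'(\lambda)=E_i\lambda^{-2}\mathbf 1\{E_i<\lambda b_i\}$, where $E_i=-\ln V_i$. The indicator changes inside the window with probability at most $2a_ih_n$. If it does not change, the oscillation is $O(h_n)$.

Take the essential suprema of the $-\ell_i'$ over the window. They are bounded and independent, and their sum has mean $n(\int v\,d\hat x+O(h_n))$. The same holds for the essential infima. Hoeffding's inequality with deviation $nh_n$ proves (13), with failure probability $e^{-\Omega(\sqrt n)}$.

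**Step 4: Lower bound.** Let $\Pi$ be the normalized $y$-marginal of the restriction of $\Gamma_\tau$ to $A$. It is within $o(1)$ in total variation of the normalized $y$-marginal of $\Gamma_\tau$. The law of each reading under $\Pi$ therefore tends to $P$, and
$$\int L(x,y)\,\Pi(dy)=n\Big(\int u\,d\hat x+o(1)\Big).\tag{14}$$

By (1),
$$\Phi(x):=\int(\tau-L(x,y))_+\,\Pi(dy)=\frac1{\Gamma_\tau(A)}\,\mathbb E\int_I(\tau-\ell(\lambda))_+\,e^{-\lambda(\tau-\ell(\lambda))}\,\mathbf 1_A(\lambda,Y(\lambda))\,d\lambda .$$
The integrand is bounded by a constant. Failure of (13) with $h_n=n^{-1/4}$ therefore contributes $o(1/n)$ to the expectation.

When (13) holds, substitute $s=\tau-\ell(\lambda)$. The inner integral is then at most
$$\frac{1+o(1)}{n\int v\,d\hat x}\int_0^\infty se^{-(\xi-n^{-1/4})s}\,ds=\frac{1+o(1)}{n\xi^2\int v\,d\hat x}.$$
Using (9), (11) and (12), we obtain
$$\Phi(x)\le\frac{1+o(1)}{n\xi^2\bar vG}\ \text{ for regular }x,\qquad\Phi(x)=o\Big(\frac1{nG}\Big)\ \text{ for irregular }x.$$

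By (14), $\int(L(x,y)-\tau)\,\Pi(dy)$ equals $n(\bar u-D+o(1))$ for regular $x$. For every $x$, it is at least $n(\min u-D-o(1))$.

Fix $0<\delta<1$, and suppose $e^\varepsilon\le(1-\delta)K_n$. For large $n$, this last integral then exceeds $(e^\varepsilon-1)\Phi(x)$ for every $x$. Since $L$ is symmetric, this is the hypothesis of Lemma 2.3 with $r\equiv\tau$. Hence $e^{\varepsilon^*}\ge(1-\delta)K_n$.

**Step 5: Upper bound.** Fix $0<\delta<1$, and put
$$M=\frac{1-\delta}{n\xi(\bar u-D)},\qquad C=Mn\operatorname{diam}(\mathcal B).$$
The number $C$ does not depend on $n$. We construct the kernel $S_x$ for Lemma 2.2.

*Regular inputs.* By (9), (12) and Chebyshev's inequality, there is $\theta_n\to0$ such that $|\ell(\xi)-\tau|\le n\theta_n$ with probability $1-o(1)$. Apply (13) with $h_n=\max(\sqrt{\theta_n},n^{-1/4})$. For a deterministic sequence $\eta_n\to0$, the following two statements hold with probability $1-o(1)$:

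- $(1-\eta_n)n\bar v\le-\ell'(\lambda)\le(1+\eta_n)n\bar v$ for almost all $|\lambda-\xi|\le h_n$;
- $|\Lambda_\tau-\xi|\le h_n/2$ and $\ell(\Lambda_\tau)=\tau$.

The second statement follows from the first and the bound on $|\ell(\xi)-\tau|$, because $\theta_n=o(h_n)$.

Let $\beta=(1+\eta_n)n\bar v(\xi+h_n)$ and $\tilde\lambda=\Lambda_\tau+E/\beta$, where $E$ is an independent standard exponential variable. Let $\mathcal F$ be the event that both statements hold and $E\le\beta h_n/2$. Then $\Pr[\mathcal F]=1-o(1)$. Define $S_x$ as the law of $Y(\tilde\lambda)$ given $\mathcal F$.

When both statements hold and $0\le\lambda-\Lambda_\tau\le h_n/2$, the upper slope bound gives
$$\lambda(\tau-\ell(\lambda))\le\beta(\lambda-\Lambda_\tau).$$
So Lemma 3.3 applies to the law restricted to $\mathcal F$. It follows that all these $S_x$ are dominated by one measure $\mu_1$, the $y$-marginal of $(1+o(1))\,n\xi\bar v\,\Gamma_\tau$.

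On $\mathcal F$, the lower slope bound gives $\tau-\ell(\tilde\lambda)\ge(1-\eta_n)n\bar vE/\beta$. Since $\mathbb E[E\mid\mathcal F]\to1$, the error of $S_x$ is at most $\tau-1/\xi+o(1)$.

*Irregular inputs.* Use the second branch of the path mechanism with $t=\tau-C$, conditioned on $(\tilde\lambda,Y(\tilde\lambda))\notin A$. By (11), this event has probability at least $1/2$ for large $n$. The resulting law $S_x$ has error at most $\tau-C$.

By the proof of Theorem 3.5, $S_x$ is dominated by the $y$-marginal $\mu_2$ of the restriction of $2\tau\,\Gamma_{\tau-C}$ to $A^c$. By (10), $|\mu_2|=o(nG)$.

*The mixture.* Apply Lemma 2.2 with $\mu=\mu_1+\mu_2$. We have $|\mu|\sim n\xi\bar vG$. Also $\mu/|\mu|$ is within $o(1)$ of $\Pi$ in total variation, so it satisfies (14).

For regular $x$ and large $n$, the error of the mixture is at most
$$(1-M)\big(\tau-1/\xi+o(1)\big)+Mn(\bar u+o(1))=\tau-\delta/\xi+o(1)\le\tau .$$
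For irregular $x$, it is at most $\tau-C+Mn\operatorname{diam}(\mathcal B)=\tau$. The privacy parameter satisfies
$$e^\varepsilon=1+|\mu|\frac{1-M}M=\frac{(1+o(1))K_n}{1-\delta}.$$

Letting $\delta\to0$ in Steps 4 and 5 gives $e^{\varepsilon^*}\sim K_n$. Together with (8), this proves the theorem. ∎
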